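# Robust peak-to-peak gain analysis with logarithmic conservatism under a regular integral quadratic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the robust peak-to-peak gain of discrete-time linear systems whose uncertainty satisfies $\rho$-hard integral quadratic constraints (IQCs) with a terminal cost. The bounds come from a hierarchy of linear matrix inequalities whose size grows linearly with the level. Its first level contains the $\rho$-hard IQC tests of Schwenkel et al. (2022, 2025). Our main result is a converse. Suppose that the uncertainty set is described by one regular IQC, such as a weighted norm bound, that it contains all causal linear operators satisfying this IQC, and that the first level is strictly feasible. Then the bounds converge geometrically to a limit within the factor $C\sqrt{\Lambda\min\{n_z,\Lambda\}}$ of the true worst-case gain. Here $\Lambda=\ln\frac{2}{1-\rho}$, $n_z$ is the number of outputs, and $C$ is an absolute constant. For this hierarchy, the factor is sharp up to a constant for all $\rho$ and $n_z$. Under the same assumptions, the conservatism of the earlier tests is unbounded for every fixed $\rho$.

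## 1. Introduction

This work asks how close linear matrix inequalities (LMIs) can come to the worst-case peak-to-peak gain of an uncertain system. The gain determines how far an output constraint must be tightened against persistent disturbances, so any conservatism in its estimate reduces the usable operating range.

The standard nominal LMI bound is due to Abedor et al. (1996), and Venkatesh and Dahleh (1995) observed that it can be far from the true gain. Schwenkel et al. (2022) extended it to uncertainties described by $\rho$-hard IQCs with a terminal cost, building on Megretski and Rantzer (1997), Lessard et al. (2016), and Scherer and Veenman (2018). Schwenkel et al. (2025, Theorem 3) sharpened that result by combining two IQCs with consecutive horizons. Both tests are only sufficient, and both weight past disturbances by one geometric sequence.

We free the last $N$ steps of the certificate and prove a quantitative converse. For the full uncertainty set of one regular IQC, and assuming strict feasibility, the worst ratio of the bound to the true gain is as follows.

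| Test | Worst ratio at fixed $\rho$ |
|---|---|
| Schwenkel et al. (2022, 2025) | infinite, and at least $\frac12(1-\rho^2)^{-1/2}$ with two states |
| This work, $N\to\infty$, one output | $\Theta\big(\sqrt{\ln\frac2{1-\rho}}\big)$ |
| This work, $N\to\infty$, any number of outputs | $\Theta\big(\ln\frac2{1-\rho}\big)$ |

The new factors do not depend on the system order, the channel dimensions, or the robust stability margin.

*Related work.* Time-dependent certificates are not new. Seiler et al. (2019) use time-varying storage functions on finite horizons. Rousse et al. (2019) attach multipliers to an IQC at all intermediate times and characterize reachable sets for a *known* input. Maximizing over a peak-bounded input adds a nonconvexity, and our contribution is to determine its cost.

We use Gaussian rounding as in Nesterov (1998) and Nemirovski et al. (1999). Juditsky et al. (2022) apply this technique to nominal finite-horizon peak-to-peak gains. Their guarantee concerns centered convex quadratic constraints and, in general, grows with the number of constraints. In our problem the constraints are indefinite and the horizon is unbounded. Lemma 3 and Proposition 2 overcome these two obstacles.

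*Outline.* Section 2 fixes the setting, and Section 3 presents the hierarchy and the main theorem. Section 4 proves the upper bound on the conservatism. Section 5 gives examples that separate the hierarchy from the earlier tests and show sharpness.

*Notation.* The Euclidean norm is $|\cdot|$. For signals, $\langle u,v\rangle_t=\sum_{k=0}^tu_k^\top v_k$, $\|u\|_t^2=\langle u,u\rangle_t$, and $\|u\|_{\rm peak}=\sup_k|u_k|$. We omit $t$ when the sum runs over all times. The restriction of $u$ to an interval $\mathcal I$, extended by zero, is $u1_{\mathcal I}$, and $\Pi_ku=u1_{[0,k]}$. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. A *random signal* has entries in a finite-dimensional space of square-integrable random variables, which is Euclidean under $\mathbb E[xy]$.

## 2. Setup

Consider

$$
\begin{aligned}
x_{k+1}&=A_Gx_k+B_G^pp_k+B_G^ww_k,\qquad x_0=0,\\
q_k&=C_G^qx_k+D_G^{qp}p_k+D_G^{qw}w_k,\\
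z_k&=C_G^zx_k+D_G^{zp}p_k+D_G^{zw}w_k,
\end{aligned}\tag{1}
$$

with $z_k\in\mathbb R^{n_z}$ and $p=\Delta(q)$. The causal operator $\Delta$ lies in a set $\boldsymbol\Delta$, and the loop is assumed to be well-posed for each such $\Delta$. The quantity of interest is

$$\gamma^\star=\sup_{\Delta\in\boldsymbol\Delta}\ \sup_{0<\|w\|_{\rm peak}<\infty}\frac{\|z\|_{\rm peak}}{\|w\|_{\rm peak}}.$$

Let $\Psi$ be a stable linear filter with input $(q,p)$, state $\psi$, output $s$, and $\psi_0=0$. Fix $\rho\in(0,1)$.

**Definition 1** (Schwenkel et al., 2022). For symmetric $M$ and $X$, the operator $\Delta$ satisfies the $\rho$-hard IQC $(\rho,\Psi,M,X)$ if, for all $q$, $p=\Delta(q)$, and $t\ge0$,

$$\sigma_t(M,X):=\sum_{k=0}^t\rho^{t-k}s_k^\top Ms_k+\psi_{t+1}^\top X\psi_{t+1}\ge0.\tag{2}$$

Let $\boldsymbol{MX}$ be a convex cone of pairs $(M,X)$ for which (2) holds for all $\Delta\in\boldsymbol\Delta$. Put $\chi=(\psi,x)$ and $\tilde X=\operatorname{diag}(X,0)$. The successor state $\chi_+=(\psi_+,x_+)$ and the outputs $s,z$ are linear in $(\chi,p,w)$. A quadratic inequality between these quantities, required for all $(\chi,p,w)$, is therefore a matrix inequality.

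With the supply rate

$$r(\psi,q,p)=s^\top Ms+\psi_+^\top X\psi_+-\rho\,\psi^\top X\psi,$$

condition (2) reads $\sigma_t=\sum_{k\le t}\rho^{t-k}r_k\ge0$.

**Definition 2.** The IQC is *regular* if $r(0,0,p)<0$ for $p\neq0$ and $\max_pr(\psi,q,p)\ge0$ for all $(\psi,q)$.

Regularity is checked by one Schur complement. It holds, for example, if $M=\operatorname{diag}(I,-I)$, $X=0$, and $s=(W_1q,\,W_2p+W_3q)$, where the weights $W_i$ are stable and $W_2$ has invertible feedthrough. We call the case $s=(q,p)$ the *norm bound*.

## 3. Robust analysis

The first theorem holds for arbitrary IQCs. Its index $j$ counts the steps remaining until the output is evaluated.

**Theorem 1.** Let $N\ge1$ and $\gamma\ge0$. Let $(M_j,X_j)\in\boldsymbol{MX}$ and $\mu_j\ge0$ for $0\le j\le N$, and let $P_1,\dots,P_N$ be symmetric. Set

$$P_0=0,\qquad P_{N+1}=\rho(P_N+\tilde X_N),\qquad \bar M_j=\sum_{i=0}^j\rho^{j-i}M_i.$$

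Assume that, for $0\le j\le N$ and all $(\chi,p,w)$,

$$\chi_+^\top(P_j+\tilde X_j)\chi_+-\chi^\top P_{j+1}\chi+s^\top\bar M_js+\delta_{j0}|z|^2\le\mu_j|w|^2,\tag{3}$$

where $\delta_{j0}$ is the Kronecker symbol, and that

$$\sum_{j=0}^{N-1}\mu_j+\frac{\mu_N}{1-\rho}\le\gamma^2.\tag{4}$$

Then $\gamma^\star\le\gamma$. The infimum $\gamma_N$ of all such $\gamma$ is nonincreasing in $N$.

*Proof.* For $j>N$, set $(M_j,X_j)=0$, $P_j=\rho^{j-N}(P_N+\tilde X_N)$, and $\mu_j=\rho^{j-N}\mu_N$. Inequality (3) with index $j>N$ is then $\rho^{j-N}$ times the one with index $N$. This extension also proves $\gamma_{N+1}\le\gamma_N$.

Evaluate inequality $j$ at time $t-j$ and sum over $0\le j\le t$. The terms in $P_j$ cancel because $P_0=0$ and $\chi_0=0$, leaving

$$|z_t|^2+\sum_{i=0}^t\sigma_{t-i}(M_i,X_i)\le\sum_{j=0}^t\mu_j|w_{t-j}|^2.\tag{5}$$

Now apply (2) and (4). ∎

If $\boldsymbol{MX}$ is described by LMIs, then $\gamma_N^2$ is the value of a semidefinite program with $O(N)$ blocks of fixed size.

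**Remark 1.** Let $(P,M,X,\mu,\gamma)$ satisfy the main theorem of Schwenkel et al. (2022), and let $\alpha=\gamma(1-\rho)/\rho$. Then (3) and (4) hold for $N=1$ with

$$(M_0,X_0)=\alpha(M,X),\quad(M_1,X_1)=0,\quad P_1=\alpha\rho P,\quad\mu_0=\gamma(\gamma-\mu),\quad\mu_1=\alpha\rho\mu.$$

Allowing $(M_1,X_1)\neq0$ covers Theorem 3(i) of Schwenkel et al. (2025), after undoing their loop transformation and rescaling. Neither test can therefore certify less than $\gamma_1$.

A converse is only possible if the IQC describes the uncertainty set accurately.

**Assumption 1.**

- (a) $\boldsymbol{MX}=\{\lambda(M,X):\lambda\ge0\}$ for one regular IQC.
- (b) $\boldsymbol\Delta$ contains all causal linear, possibly time-varying, operators satisfying this IQC.
- (c) The matrix inequalities (3) with $N=1$ are strictly feasible.

**Theorem 2.** Let $\Lambda=\ln\frac2{1-\rho}$. There are absolute constants $C,C'>0$ with the following properties.

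(i) Under Assumption 1, for all $N\ge1$,

$$\gamma^\star\le\gamma_N\le C\sqrt{\Lambda\min\{n_z,\Lambda\}}\;\gamma^\star+\rho^{(N-1)/2}\gamma_1.\tag{6}$$

(ii) For every $\rho\in(0,1)$ and $n_z\ge1$, there is a system satisfying Assumption 1 such that, for all $N$,

$$\gamma_N\ge C'\sqrt{\Lambda\min\{n_z,\Lambda\}}\;\gamma^\star>0.$$

*Proof.* Part (i) follows from Theorem 1 and Propositions 1 and 2 below. Part (ii) follows from Propositions 1 and 3. ∎

If $\gamma^\star>0$, the last term in (6) is at most $\gamma^\star$ once $N\ge1+2\ln(\gamma_1/\gamma^\star)/(1-\rho)$. The constant $C$ given by our proof is large, and we have not optimized it. It plays no role in computing $\gamma_N$.

## 4. Conservatism for regular $\rho$-hard IQCs

Assumption 1 holds throughout this section. Completing the square gives

$$r=|a|^2-|b|^2,\qquad b=Y\big(p-p^\circ(\psi,q)\big),$$

where $a$ and $p^\circ$ are linear in $(\psi,q)$ and $Y$ is invertible.

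Write $(M_j,X_j)=\lambda_j(M,X)$, $\theta_j=\sum_{i\le j}\rho^{j-i}\lambda_i$, and $S_j=P_j-\rho\theta_{j-1}\tilde X$. Then (3) becomes

$$\chi_+^\top S_j\chi_+-\chi^\top S_{j+1}\chi+\theta_jr+\delta_{j0}|z|^2\le\mu_j|w|^2,\tag{7}$$

subject to $S_0=0$, $S_{N+1}=\rho S_N$, $\theta_0\ge0$, and $\theta_{j+1}\ge\rho\theta_j$.

Take a strict solution with $N=1$. Setting $\chi=0$ and $w=0$ in inequality $j=0$ shows that $\theta_0>0$ and that $|a|<|b|$ for $p\ne0$. We may therefore use $(b,w)$ as the inputs of the augmented system. Denote its Markov parameters by $G_k^{ab},G_k^{aw},G_k^{zb},G_k^{zw}$, so that $\|G^{ab}_0\|<1$.

Setting $b=0$ and $w=0$ in the same inequality gives $S_1\succ0$. Inequality $j=1$ then shows that $b\mapsto a$ is a contraction for the squared norm $\sum_k\rho^{-k}|b_k|^2$.

We repeatedly use a classical interpolation fact (see Poolla et al., 1994).

**Lemma 1.** Let $(a_k)$ and $(b_k)$ be finite sequences in Euclidean spaces, which may depend on $k$. Then $\|b\|_t\le\|a\|_t$ for all $t$ if and only if $b=\Theta a$ for a causal linear contraction $\Theta$.

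*Proof.* Sufficiency is clear. For necessity, put $e_{-1}=0$ and $e_t=(\|a\|_t^2-\|b\|_t^2)^{1/2}$. The vectors $(e_{t-1},a_t)$ and $(e_t,b_t)$ have equal length, so some linear contraction maps the first to the second. Applying these contractions recursively defines $\Theta$. ∎

Every loop closed with such a $\Theta$ is uniquely solvable because $\|G_0^{ab}\|<1$.

### 4.1 The limit of the hierarchy

Let $\Gamma$ be the supremum of $(\mathbb E|z_T|^2)^{1/2}$ over all $T$ and all random trajectories of the augmented system with

$$\chi_0=0,\qquad\mathbb E|w_k|^2\le1,\qquad\mathbb E\sigma_k\ge0\qquad(k\le T).$$

Over *deterministic* trajectories, this supremum equals $\gamma^\star$. To see this, apply Lemma 1 to $\rho^{-k/2}a_k$ and $\rho^{-k/2}b_k$, and extend the resulting map $a\mapsto b$ by zero after time $T$. Then $p=p^\circ+Y^{-1}b$ defines a causal linear operator that satisfies the IQC and generates the trajectory. It belongs to $\boldsymbol\Delta$ by Assumption 1(b).

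**Proposition 1.** Under Assumption 1, $\Gamma\le\gamma_N\le\Gamma+\rho^{(N-1)/2}\gamma_1$.

*Proof.* Taking expectations in (5) gives the lower bound.

For the upper bound, fix a strict first-level solution $(S,\theta_0,\theta_1,\mu_0,\mu_1)$ with bound $\gamma>\gamma_1$. By convexity, $\gamma$ can be arbitrarily close to $\gamma_1$. Maximize $\mathbb E|z_{N-1}|^2$ over a number $h_{-1}\ge0$ and random $\chi_0,b_k,w_k$, $0\le k<N$, subject to

$$\mathbb E|w_k|^2\le1,\qquad h_k:=\rho h_{k-1}+\mathbb Er_k\ge0,\qquad\mathbb E\chi_0^\top S\chi_0+\theta_1h_{-1}\le\gamma^2.\tag{8}$$

We first bound the value of this problem. Treat $\sqrt{h_{-1}}$ as a sample of $a$ at time $-1$. Lemma 1 expresses $b$ as a weighted causal contraction of $(\sqrt{h_{-1}},a)$. The resulting loop is linear, so its trajectory is the sum of the response to $w$ and the response to $(\chi_0,\sqrt{h_{-1}})$. Both responses satisfy the constraints $h_k\ge0$, with initial values $0$ and $h_{-1}$, respectively.

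The first response has $\mathbb E|z_{N-1}|^2\le\Gamma^2$. For the second, put $V_k=\mathbb E\chi_k^\top S\chi_k+\theta_1h_{k-1}$. By (7), $V_{k+1}\le\rho V_k$ and

$$\mathbb E|z_{N-1}|^2\le\mathbb E\chi_{N-1}^\top S\chi_{N-1}+\rho\theta_0h_{N-2}\le V_{N-1}\le\rho^{N-1}\gamma^2.$$

The value is thus below $\gamma'^2$ for every $\gamma'>\Gamma+\rho^{(N-1)/2}\gamma$.

The problem is a semidefinite program in $h_{-1}$ and the second-moment matrix of $(\chi_0,b,w)$. Its feasible set is compact, since $S\succ0$, $\theta_1>0$, and $\|G^{ab}_0\|<1$. A small $h_{-1}>0$ and a much smaller multiple of the identity form a Slater point.

By compactness, the value stays below $\gamma'^2$ when $\epsilon\sum_k\mathbb E(|b_k|^2+|w_k|^2)$ is added to the objective, for small $\epsilon>0$. Strong duality then gives multipliers $\lambda'_j,\mu'_j,\tau\ge0$, where $\lambda'_j$ belongs to $h_{N-1-j}\ge0$. With $\theta_j'=\sum_{i\le j}\rho^{j-i}\lambda'_i$, they satisfy

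$$\sum_{j<N}\mu_j'+\tau\gamma^2\le\gamma'^2,\qquad\rho\theta'_{N-1}\le\tau\theta_1,$$

and, along every trajectory,

$$|z_{N-1}|^2+\sum_{j<N}\big(\theta_j'r_{N-1-j}-\mu_j'|w_{N-1-j}|^2\big)\le\tau\chi_0^\top S\chi_0-\epsilon\sum_{k<N}(|b_k|^2+|w_k|^2).\tag{9}$$

Consider the terms on the left that belong to the last $j$ time instants. By (9), their sum is strictly concave in the last $j$ inputs. Its maximum over these inputs, starting from a state $\chi$, is therefore a finite quadratic form $\chi^\top S_j'\chi$.

Dynamic programming gives (7) for $j<N$, and (9) gives $S_N'\preceq\tau S$. Replace $S'_N$ by $\tau S$, and set $\theta_N'=\tau\theta_1$ and $\mu_N'=\tau\mu_1$. Inequality $j=N$ is then $\tau$ times the given inequality $j=1$, and (4) holds with $\gamma'$. ∎

### 4.2 The adjoint problem

For signals on $[0,T]$ and $\zeta\in\mathbb R^{n_z}$, define

$$
\begin{aligned}
(\mathcal Gu)_t&=\sum_{k\le t}\rho^{-(t-k)/2}(G^{ab}_{t-k})^\top u_k,&c(\zeta)_t&=\rho^{-t/2}(G_t^{zb})^\top\zeta,\\
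(\mathcal Hu)_t&=\sum_{k\le t}\rho^{k/2}(G^{aw}_{t-k})^\top u_k,&d(\zeta)_t&=(G_t^{zw})^\top\zeta.
\end{aligned}
$$

The operator $\mathcal G$ is a causal time-invariant contraction. Put

$$F_t(c,u)=\|c+\mathcal Gu\|_t^2-\|u\|_t^2,\qquad K(c)=\{u:F_t(c,u)\ge0\text{ for all }t\le T\}.$$

The reversed signals $\hat a_k=\rho^{k/2}a_{T-k}$, $\hat b_k=\rho^{k/2}b_{T-k}$, and $\hat w_k=w_{T-k}$ satisfy

$$\hat a=\mathcal G^\top\hat b+\mathcal H^\top\hat w,\qquad\zeta^\top z_T=\langle c(\zeta),\hat b\rangle+\langle d(\zeta),\hat w\rangle.$$

By Lemma 1, the IQC says that $\hat b=\Theta^\top\hat a$ for a causal contraction $\Theta$. Eliminating $\hat b$ gives $\zeta^\top z_T=\langle\mathcal Hu+d(\zeta),\hat w\rangle$, where $u=\Theta(c(\zeta)+\mathcal Gu)$. Again by Lemma 1, these signals $u$ are exactly the elements of $K(c(\zeta))$.

The same argument applies to random signals, with expectations in all inner products. Maximizing over $w$ yields

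$$\gamma^\star=\sup\Big\{\sum_t|(\mathcal Hu+d(\zeta))_t|:\ T\ge0,\ |\zeta|=1,\ u\in K(c(\zeta))\Big\},\tag{10}$$

$$\Gamma=\sup\Big\{\sum_t\big(\mathbb E|(\mathcal Hu+d(\zeta))_t|^2\big)^{1/2}:\ T\ge0,\ \mathbb E|\zeta|^2=1,\ \mathbb EF_t(c(\zeta),u)\ge0\ \ \forall t\le T\Big\}.\tag{11}$$

To compare these quantities, fix $T$ and introduce the seminorms

$$\varphi_t(u)=\big(\|u\|_t^2-\|\mathcal Gu\|_t^2\big)^{1/2},\qquad[u]_t=\max_{k\le t}\varphi_k(u),\qquad[u]=[u]_T.$$

Then $F_t(c,u)=\|c\|_t^2+2\langle c,\mathcal Gu\rangle_t-\varphi_t(u)^2$. Since $\|G_0^{ab}\|<1$, the equality $[u]_t=0$ forces $\Pi_tu=0$. For $k\le t$, causality gives

$$\varphi_t(\Pi_ku)^2+\|(I-\Pi_k)\mathcal G\Pi_ku\|_t^2=\varphi_k(u)^2.\tag{12}$$

Hence the maximum in $[u]$ is attained in any interval that contains the support of $u$. Moreover, with $\varphi_{-1}=0$,

$$\varphi_t(u1_{(k,l]})\le\varphi_{\min\{k,t\}}(u)+\varphi_{\min\{l,t\}}(u)\le2[u]_t.\tag{13}$$

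The same rules hold in reversed time for

$$\varphi_k^*(\omega)=\Big(\sum_{i\ge k}\big(|\omega_i|^2-|(\mathcal G^\top\omega)_i|^2\big)\Big)^{1/2},\qquad[\omega]^*=\max_k\varphi^*_k(\omega).$$

Finally, let

$$\beta_t(c)=\max_{u\in K(c)}F_t(c,u)^{1/2}.$$

This measures the largest slack that can be built up in the constraint by time $t$.

**Lemma 2.**

(i) We have

$$\beta_t(c)=\max\{\langle c,\omega\rangle:\ \omega=\Pi_t\omega,\ \varphi_k^*(\omega)^2\le1\text{ for all }k\}.\tag{14}$$

The identity also holds for random signals if every $F_k$, $\varphi_k^*(\omega)^2$, and $\langle c,\omega\rangle$ is replaced by its expectation.

(ii) If $u\in K(c)$, then $[u]_t\le2\beta_t(c)$.

(iii) For every $u$, $|\langle c,\mathcal Gu\rangle_t|\le3\beta_t(c)[u]_t$.

*Proof.* (i) A feasible signal remains feasible when continued by zero, so we work on $[0,t]$. By Lemma 1, the pairs $(u,e)$ with $u\in K(c)$, $e\in\mathbb R$, and $e^2\le F_t(c,u)$ are exactly the solutions of

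$$y=c+\mathcal Gu,\qquad u=\Theta y,\qquad e=\langle\eta,y\rangle.$$

Here $y\mapsto(\Theta y,\langle\eta,y\rangle)$ ranges over the causal contractions whose last output is assigned to time $t+1$. Transposition gives $e=\langle c,\omega\rangle$ with $\omega=\Theta^\top\mathcal G^\top\omega+\eta$. By Lemma 1 in reversed time, the signals $\omega$ that arise are exactly those with

$$\sum_{i\ge k}|\omega_i|^2\le1+\sum_{i\ge k}|(\mathcal G^\top\omega)_i|^2\quad\text{for all }k.$$

This proves (14). For random signals the proof is the same, with $e$ still a real number.

(ii) By (14), $\beta_t$ is nondecreasing in $t$. The claim then follows from

$$F_t(c,u/2)=\tfrac12F_t(c,u)+\tfrac12\|c\|_t^2+\tfrac14\varphi_t(u)^2.\tag{15}$$

(iii) Let $\omega=\Pi_t\mathcal Gu$ and $\mathcal I=[k,t]$, and let $Z$ be the compression of $\mathcal G$ to $\mathcal I$. Then

$$\varphi_k^*(\omega)=\|(I-ZZ^\top)^{1/2}\,\omega1_{\mathcal I}\|,\qquad\omega1_{\mathcal I}=Z(u1_{\mathcal I})+(\mathcal G\Pi_{k-1}u)1_{\mathcal I}.$$

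Using $(I-ZZ^\top)^{1/2}Z=Z(I-Z^\top Z)^{1/2}$, (12), and (13), we obtain

$$\varphi^*_k(\omega)\le\varphi_t(u1_{\mathcal I})+\varphi_{k-1}(u)\le3[u]_t.$$

Now apply (14). ∎

In particular, $\beta_t$ is a seminorm, and $\beta_t(c1_{(k,l]})\le2\beta_{\min\{l,t\}}(c)$. Taking $u=0$ also shows $\|c\|_t\le\beta_t(c)$.

The set $K(c)$ is an intersection of ellipsoidal cylinders with different centers. Lemma 2(ii) encloses it in a centered set. The next lemma shows that $K(c)$ also contains a translate of a fixed multiple of that set.

**Lemma 3.** Let $\varepsilon=2^{-25}$. For every $c$ there is a signal $\hat u$ such that $\hat u\pm\varepsilon u\in K(c)$ whenever $[u]_t\le\beta_t(c)$ for all $t$.

*Proof.* We construct one signal whose slack is nearly maximal at all times simultaneously. The case $c=0$ is trivial.

Let $t_0=-1$ and $m_0=0$, and let $t_1$ be the first time with $\beta_t(c)>0$. Given $t_j$ with $j\ge1$, put $m_j=\beta_{t_j}(c)$, and let $t_{j+1}$ be the first time with $\beta_t(c)\ge4m_j$, if there is one. The pieces $c^j=c1_{(t_{j-1},t_j]}$ satisfy

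$$\beta_{t_j}(c^j)\ge m_j-2m_{j-1}\ge m_j/2.$$

Choose $v^j\in K(c^j)$ that attains $\beta_{t_j}(c^j)$ and vanishes after $t_j$. By Lemma 2(ii), it vanishes up to $t_{j-1}$ and satisfies $[v^j]_t\le4\beta_t(c)$. Put $v=\sum_jv^j$.

Before $t_1$, the signals $c,v,u$ all vanish. Fix $t\ge t_1$, and let $j$ be the largest index with $t_j\le t$. If $t_{j+1}$ does not exist, set $c^{j+1}=0$ and $v^{j+1}=0$. Write $\beta=\beta_t(c)$ and $\alpha=\|c\|_t$, so that $\alpha\le\beta<4m_j$. By geometric summation and (12),

$$\sum_{i\le j}\varphi_{t_i}(v^i)\le4\sum_{i\le j}m_i\le6\beta,\qquad\varphi_t(v)\le10\beta.$$

For $i\le j$, split the inner product at $t_i$ and use (12) to get

$$2\langle c,\mathcal Gv^i\rangle_t\ge F_{t_i}(c^i,v^i)-\|c^i\|_t^2-2\alpha\varphi_{t_i}(v^i).$$

Feasibility of $v^{j+1}$ gives $2\langle c,\mathcal Gv^{j+1}\rangle_t\ge-\|c^{j+1}\|_t^2$. Summing these bounds yields

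$$2\langle c,\mathcal Gv\rangle_t\ge m_j^2/4-\alpha^2-12\alpha\beta\ge\beta^2/64-13\alpha\beta.$$

Set $\hat u=\vartheta v$ with $\vartheta=2^{-15}$. By Lemma 2(iii),

$$
\begin{aligned}
F_t(c,\hat u\pm\varepsilon u)&\ge\alpha^2+\vartheta(\beta^2/64-13\alpha\beta)-6\varepsilon\beta^2-(10\vartheta+\varepsilon)^2\beta^2\\
&\ge(\vartheta/64-164\vartheta^2-6\varepsilon)\beta^2\ge0.\qquad∎
\end{aligned}
$$

Write $J(u)=\sum_t|(\mathcal Hu)_t|$. Applying (10) to $\hat u\pm\varepsilon u$ and taking the difference gives

$$[u]_t\le\beta_t(c(\zeta))\ \text{ for all }t\quad\Longrightarrow\quad J(u)\le\gamma^\star|\zeta|/\varepsilon.\tag{16}$$

### 4.3 From random to deterministic signals

We need two facts about a centered Gaussian vector $x\in\mathbb R^n$.

**(G1)** Every seminorm $f$ satisfies $(\mathbb Ef(x)^2)^{1/2}\le\sqrt{\pi/2}\,\mathbb Ef(x)$ (Latała and Oleszkiewicz, 1999).

**(G2)** Let $Q$ be the maximum of at most $L$ nonnegative quadratic forms $Q_i(x)$, each with mean at most one, and let $R=8\ln(48L)$. Then $\mathbb E[Q1_{Q>R}]\le1/4$ and $\mathbb EQ\le\min\{n,R+1\}$.

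To prove (G2), write $x$ as a linear image of a standard Gaussian $g\in\mathbb R^n$. As a form in $g$, each $Q_i$ has trace at most one. Thus $Q_i\le|g|^2$ and, by convexity, $\mathbb Ee^{Q_i/4}\le\sqrt2$. The claims follow from $y1_{y>R}\le8e^{y/4-R/8}$.

**Proposition 2.** Under Assumption 1, $\Gamma\lesssim\kappa\sqrt\Lambda\,\gamma^\star$, where $\kappa=\sqrt{\min\{n_z,\Lambda\}}$.

*Proof.* Let $(\zeta,v)$ be feasible in (11). Only second moments matter, so we may take this pair to be centered and jointly Gaussian. Put $c=c(\zeta)$ and $L=\lceil3/(1-\rho)\rceil$. Then $\rho^{L/2}\le1/4$ and $R\lesssim\Lambda$.

Evaluating $\beta_t$ samplewise, define

$$B_t=\mathbb E\beta_t(c),\qquad\tilde B_t=\max_{i\ge0}2^iB_{t-iL},$$

with $B_t=0$ for $t<0$. Both sequences are nondecreasing, and $\tilde B_{t+L}\ge2\tilde B_t$.

*Step 1: the size of $v$.* By (15) and the random version of (14), there is $\omega=\Pi_t\omega$ with $\mathbb E\varphi_k^*(\omega)^2\le1$ for all $k$ and

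$$(\mathbb E\varphi_t(v)^2)^{1/2}\le2\,\mathbb E\langle c,\omega\rangle.$$

These properties are preserved when the entries of $\omega$ are projected onto the span of the entries of $\zeta$. We may therefore assume that $\omega$ is linear in $\zeta$.

Let $\omega^i$ be its restriction to $(t-(i+1)L,\,t-iL]$. By (13) in reversed time and (G2), $\mathbb E([\omega^i]^*)^2\lesssim\kappa^2$. Hence (14), the Cauchy–Schwarz inequality, and (G1) give

$$\mathbb E\langle c,\omega^i\rangle\le\mathbb E\big(\beta_{t-iL}(c)[\omega^i]^*\big)\lesssim\kappa B_{t-iL}\le\kappa2^{-i}\tilde B_t.$$

Summing over $i$ yields

$$(\mathbb E\varphi_t(v)^2)^{1/2}\lesssim\kappa\tilde B_t.\tag{17}$$

In particular, $v$ vanishes as long as $\tilde B_t=0$.

Partition the remaining times as follows. Let $t_1$ be the first time with $\tilde B_t>0$. Put $\ell_j=\tilde B_{t_j}$, and let $t_{j+1}$ be the first time with $\tilde B_t\ge2\ell_j$, or $T+1$ if there is none. Each interval $\mathcal I_j=[t_j,t_{j+1})$ contains at most $L$ times.

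*Step 2: deterministic pieces.* We claim that

$$J\Big(\sum_ju^j\Big)\lesssim\gamma^\star\quad\text{if each }u^j\text{ is supported in }\mathcal I_j\text{ and }[u^j]\le\ell_j.\tag{18}$$

Assign to each $j$ an index $i$ with $\ell_j=2^iB_{t_j-iL}$. Fix $i$, and consider only the $j$ assigned to it. Put $\tau_j=t_j-iL$, and let $\tilde u^j$ be $2^{-i}u^j$ shifted earlier by $iL$ steps. This signal vanishes before $\tau_j$, and time invariance gives $[\tilde u^j]\le B_{\tau_j}$.

Let $j'$ be the predecessor of $j$ in the group, and define

$$\alpha_j=\beta_{\tau_j}(c)-\beta_{\tau_{j'}}(c)\ge0,$$

omitting the second term for the first member. Since $B_{\tau_j}\ge2B_{\tau_{j'}}$, we have $\mathbb E\alpha_j\ge B_{\tau_j}/2>0$. The random signal

$$u=\sum_j\frac{\alpha_j}{2\,\mathbb E\alpha_j}\,\tilde u^j$$

therefore satisfies $[u]_t\le\sum_{\tau_j\le t}\alpha_j\le\beta_t(c)$ in every sample. By Jensen's inequality and (16),

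$$J\Big(\sum_j\tilde u^j\Big)=2J(\mathbb Eu)\le2\gamma^\star/\varepsilon.$$

A delay of $iL$ steps multiplies $J$ by at most $\rho^{iL/2}\le4^{-i}$. The original pieces of group $i$ thus contribute at most $2^{1-i}\gamma^\star/\varepsilon$. Summing over $i$ proves (18).

*Step 3: random pieces.* We use a truncation argument familiar from proofs of Khintchine inequalities. Put $\bar J(u)=\sum_t(\mathbb E|(\mathcal Hu)_t|^2)^{1/2}$. Let $V$ be the supremum of $\bar J(\sum_ju^j)$ over random $u^j$ supported in $\mathcal I_j$ with $\mathbb E\varphi_t(u^j)^2\le\ell_j^2$ for all $t$. It is finite because $[\cdot]$ is a norm and $T$ is fixed.

Take an admissible family, which we may assume to be centered and jointly Gaussian. Split each $u^j$ according to whether $[u^j]^2\le R\ell_j^2$. By (18), the sum of the bounded parts has $J\lesssim\sqrt R\,\gamma^\star$ in every sample. By (G2), twice the remainders form an admissible family. Using (G1), we obtain

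$$V\le\sqrt{\pi/2}\,\big(C_1\sqrt R\,\gamma^\star+V/2\big)$$

for an absolute constant $C_1$. Since $\sqrt{\pi/2}<2$, it follows that $V\lesssim\sqrt\Lambda\,\gamma^\star$.

By (13) and (17), the pieces $v1_{\mathcal I_j}$ become admissible after division by an absolute multiple of $\kappa$. Hence $\bar J(v)\lesssim\kappa\sqrt\Lambda\,\gamma^\star$. Finally, (G1) and (10) with $u=0$ give

$$\sum_t(\mathbb E|d(\zeta)_t|^2)^{1/2}\le\sqrt{\pi/2}\,\gamma^\star.$$

Adding the two estimates bounds (11) independently of $T$. ∎

## 5. Examples

All examples use the norm bound, so $a=q$ and $b=p$, and $\boldsymbol\Delta$ consists of all causal operators satisfying it. They have $D_G^{qp}=0$ and are therefore well-posed.

In each example, $A_G/\sqrt\rho$ is Schur and the filter $\mathcal G$ has $H_\infty$ norm below one. This implies Assumption 1(c). Indeed, the bounded real lemma gives $S\succ0$ such that $\rho^{-1}\chi_+^\top S\chi_+-\chi^\top S\chi+r$ is negative definite for $w=0$. In (7), take $S_1=\theta_0S$ and $\theta_1=\rho\theta_0$, choose $\theta_0$ large, and then choose $\mu_0,\mu_1$ large.

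### 5.1 Comparison with the earlier tests

By (5), a first-level certificate for any valid IQCs, with any filter and any rate $\rho'\in(0,1)$, implies

$$|z_t|^2\le\mu_0|w_t|^2+\mu_1\sum_{j=1}^t\rho'^{\,j-1}|w_{t-j}|^2,\qquad\gamma^2\ge\frac{\mu_1}{1-\rho'}.\tag{19}$$

The following lower bounds therefore persist after a search over rates and filters.

**Example 1.** Let $q=w$ and $z_k=p_{k-n}$, with scalar signals and $n\ge1$. The uncertainty can spend all its slack in one step, so $\gamma^\star=(1-\rho)^{-1/2}$.

For $\Delta=I$ and an impulse, (19) gives $\mu_1\rho'^{\,n-1}\ge1$. Thus every first-level bound is at least $\sqrt n$, and its conservatism is unbounded at fixed $\rho$.

In contrast, $\gamma_n=\gamma^\star$. In (7), take $\chi_k^\top S_j\chi_k=p_{k-n+j-1}^2$ for $1\le j\le n$, set $\theta_n=\mu_n=1$, and let all other $\theta_j,\mu_j$ vanish.

**Example 2.** Let $q=0$ and

$$z_k=w_{k-1}+(1-\rho)\sum_{j=1}^k\rho^{j-1}w_{k-j}.$$

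This system has two states, and the triangle inequality gives $\Gamma=\gamma^\star=2$. Hence $\gamma_N\to2$. For an impulse, (19) forces $\mu_1\ge1$ and $\rho'\ge\rho^2$. Every first-level bound is therefore at least $(1-\rho^2)^{-1/2}$.

### 5.2 Sharpness of the logarithmic factor

We first show that a time-invariant filter can enforce linear constraints on periodic averages. Let $n\ge2$ and $W=n^2$, and let $\mathcal S$ be a shift-invariant subspace of vector-valued $n$-periodic sequences. The *fold* of a finitely supported signal $u$ is the periodic sequence $t\mapsto\frac1n\sum_{k\in\mathbb Z}u_{t+kn}$. Let $\mathcal Au$ be the orthogonal projection of the fold onto $\mathcal S$.

**Lemma 4.** There is a strictly causal finite impulse response filter $\mathcal G_{\mathcal S}$ of norm below one whose seminorms satisfy the following for every interval $\mathcal I$ of at most $W$ times.

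- (a) If $u$ is supported in $\mathcal I$, then $\|\mathcal Au\|_{\rm peak}\le3[u]$.
- (b) If $x\in\mathcal S$ is random with $\mathbb E|x_t|^2\le1$ for all $t$, then $\mathbb E\varphi_t(x1_{\mathcal I})^2\le12$ for all $t$.

*Proof.* The projector onto $\mathcal S$ commutes with the shift, so it is a circular convolution with matrices $\pi_k$, indexed modulo $n$. Let $\Phi$ be the filter with coefficients $(1-|k-n|/n)\pi_k$ for $1\le k<2n$.

The weights in each residue class sum to one, so $\Phi$ acts as the projector on periodic sequences. Up to a delay, its frequency response is a convex combination, with Fejér weights, of the discrete Fourier transform values of $(\pi_k)$. These values are orthogonal projectors, so $\Phi$ is a contraction.

Put $\Phi'=(1-\frac1n)I+\frac1n\Phi$, and let $\mathcal G_{\mathcal S}$ be $\sqrt{1-1/W}\,\Phi'$ delayed by one step. Then

$$\varphi_t(u)^2=|u_t|^2+\frac{\|u\|_{t-1}^2-\|\Phi u\|_{t-1}^2}n+\frac{n-1}{n^2}\|u-\Phi u\|_{t-1}^2+\frac{\|\Phi'u\|_{t-1}^2}W,\tag{20}$$

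and all four terms are nonnegative. By (12), $\varphi_t(u)$ does not increase after the support of $u$.

(a) Let $[u]=1$. Then $|u_t|\le1$ and $\|u-\Phi u\|^2\le2n$. The fold of $u$ has peak at most one. The support of $u-\Phi u$ meets each residue class at most $n+2$ times, so its fold has peak at most $\sqrt{2n(n+2)}/n\le2$. The fold of $\Phi u$ is $\mathcal Au$, which proves the claim.

(b) For $u=x1_{\mathcal I}$, we have $\Phi u=u$ on $\mathcal I$, except possibly at its first $2n$ times. For $t\in\mathcal I$, the terms of (20) thus have means at most $1,2,8,1$. Later times are covered by (12). ∎

The construction below combines a classical lacunary-series estimate with a polytope that approximates a Euclidean ball, in the spirit of Nemirovski et al. (1999).

**Proposition 3.** For every $\rho\in(0,1)$ and $n_z\ge1$, some system satisfying Assumption 1 has $\Gamma\gtrsim\sqrt{\Lambda\min\{n_z,\Lambda\}}\,\gamma^\star>0$.

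*Proof.* Put $n=\lfloor(1-\rho)^{-1/2}\rfloor$ and $W=n^2$. If $n<5$, then $\Lambda$ is bounded, and Example 1 padded with zero outputs suffices.

Otherwise, $W\le(1-\rho)^{-1}\le2W$ and $\rho^W\ge1/4$. Set $m=\lfloor\log_5n\rfloor\gtrsim\Lambda$ and $m'=\min\{n_z,m\}$. We specify a finite impulse response system through its adjoint data, with $d=0$ and $\mathcal G=\operatorname{diag}(\mathcal G_1,\mathcal G_2)$.

*First channel.* Since $5^{m'}\le n$, there is a $\frac12$-net $e_0,\dots,e_{n-1}$ of the unit sphere in $\mathbb R^{m'}$, with repetitions allowed. Let $\mathcal S_1$ consist of the $\mathbb R^n$-valued sequences

$$(x_t)_i=e_i^\top\xi^{t-i},\qquad\xi^0,\dots,\xi^{n-1}\in\mathbb R^{m'},$$

with indices modulo $n$. This space is shift-invariant. The vector $\xi^0$ depends linearly on $x$ and satisfies $|\xi^0|\le2\|x\|_{\rm peak}$.

Give $\mathcal G_1$ the transposed coefficients of $\mathcal G_{\mathcal S_1}$. For $\omega$ supported in $[0,W)$, reverse it on this interval, apply $\mathcal A$, and denote the resulting vector $\xi^0$ by $\Xi\omega$. Lemma 4(a) gives $|\Xi\omega|\le6[\omega]^*$. Set $c(\zeta)=(\Xi^\top\zeta',0)$, where $\zeta'$ consists of the first $m'$ entries of $\zeta$.

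*Second channel.* Let $\nu_l=2\pi3^{l-1}/n$ for $1\le l\le m$. Let $\mathcal S_2$ consist of the scalar sequences $x_t=\sum_l\operatorname{Re}(\alpha_le^{\mathrm i\nu_lt})$, and put $\mathcal G_2=\mathcal G_{\mathcal S_2}$.

The sums $\sum_l\epsilon_l3^{l-1}$ with $\epsilon_l\in\{-1,0,1\}$ are distinct modulo $n$. Hence the nonnegative Riesz product $\prod_l(1+\cos(\nu_lt+\arg\alpha_l))$ has mean one, and averaging $x$ against it gives

$$\sum_l|\alpha_l|\le2\|x\|_{\rm peak}.\tag{21}$$

Let $w$ be scalar and enter only the second channel, with Markov parameter $\cos(\nu_lk)$ at time $2Wl+k$ for $0\le k<W$ and $1\le l\le m$, and zero elsewhere. Writing $u=(u^{(1)},u^{(2)})$, the $l$th block contributes

$$o_{l,t}=\sum_{t-W<k\le t}\cos(\nu_l(t-k))\,\rho^{k/2}u^{(2)}_k$$

to $(\mathcal Hu)_{2Wl+t}$.

*Upper bound on $\gamma^\star$.* For $|\zeta|=1$, (14) and the reversed form of (13) give $\beta_t(c(\zeta))\le12$. Thus $[u^{(2)}]\le[u]\le24$ for all $u\in K(c(\zeta))$.

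Fix $t\ge0$, and let $u'$ be the restriction of $(\rho^{k/2}u_k^{(2)})_k$ to $(t-W,t]$. It is a nonnegative combination of interval restrictions of $u^{(2)}$, with total weight at most $\rho^{(t-W)/2}$. Hence $[u']\le48\rho^{(t-W)/2}$.

The coefficients of $\mathcal Au'$ are $\alpha_l=\frac2W\sum_ku'_ke^{-\mathrm i\nu_lk}$. By (21) and Lemma 4(a),

$$\sum_l|o_{l,t}|\le\frac W2\sum_l|\alpha_l|\le3W[u'].$$

Summing over $t$ in (10) gives $\gamma^\star\lesssim W^2$.

*Lower bound on $\Gamma$.* Take $T\ge(2m+3)W$. Let $g$ be standard Gaussian in $\mathbb R^{m'}$, and put $\zeta=(g/\sqrt{m'},0)$. Choose $x\in\mathcal S_1$ with $\xi^0=g$ and all other $\xi^i=0$, so that $\mathbb E|x_t|^2=1$.

Let $\omega$ be the reversal of $x1_{[0,W)}/\sqrt{12}$. By Lemma 4(b), it is feasible in the random version of (14) for the first channel, with value $\sqrt{m'/12}$. Therefore some $u^{(1)}$, supported in $[0,W)$ and feasible in mean, has $\mathbb EF_t\ge m'/12$ for all $t\ge W-1$.

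With independent standard Gaussians $g_l,g_l'$, put $y_{l,t}=g_l\cos\nu_lt+g_l'\sin\nu_lt$ and

$$u^{(2)}=\frac1{12}\sqrt{\frac{m'}m}\ \sum_ly_l\,1_{[W,2W)}.$$

Lemma 4(b) gives $\mathbb E\varphi_t(u^{(2)})^2\le m'/12$, so $(u^{(1)},u^{(2)})$ is feasible in (11).

The outputs of the $m$ blocks have disjoint supports. Also, $\mathbb E[y_{l,t}y_{l,k}]=\cos(\nu_l(t-k))$ and $\sum_{k=0}^{W-1}\cos^2(\nu_lk)=W/2$. By the Cauchy–Schwarz inequality,

$$\Gamma\ge\sum_{l,t}\mathbb E[o_{l,t}y_{l,t}]=\frac{\sqrt{mm'}}{12}\cdot\frac W2\sum_{k=W}^{2W-1}\rho^{k/2}\ge\frac{\sqrt{mm'}\,W^2}{96}.$$

Thus $\Gamma\gtrsim\sqrt{mm'}\,\gamma^\star$. Since $\Gamma>0$, Proposition 2 gives $\gamma^\star>0$. ∎

## 6. Conclusion and outlook

The earlier $\rho$-hard IQC tests for the peak-to-peak gain lie in the first level of an LMI hierarchy that is valid under the same hypotheses. For the full uncertainty set of one regular IQC, and under strict feasibility, the hierarchy converges geometrically. The worst-case conservatism of its limit has order exactly $\sqrt{\Lambda\min\{n_z,\Lambda\}}$, whereas that of the first level is unbounded.

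The converse does not cover structured uncertainty with several blocks, or parametric and time-invariant uncertainty sets. Theorem 1 still applies to them, but we prove no bound on its conservatism there. Such bounds, and controller synthesis at higher levels, are left for future work.

## References

- Abedor, J., Nagpal, K., and Poolla, K. (1996). A linear matrix inequality approach to peak-to-peak gain minimization. *Int. J. Robust Nonlinear Control*, 6.
- Juditsky, A., Kotsalis, G., and Nemirovski, A. (2022). Tight computationally efficient approximation of matrix norms with applications. *Open J. Math. Optim.*, 3, article 7.
- Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 27.
- Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26.
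- Megretski, A. and Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 42.
- Nemirovski, A., Roos, C., and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86.
- Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9.
- Poolla, K., Khargonekar, P., Tikku, A., Krause, J., and Nagpal, K. (1994). A time-domain approach to model validation. *IEEE Trans. Automat. Control*, 39.
- Rousse, P., Garoche, P.-L., and Henrion, D. (2019). Parabolic set simulation for reachability analysis of linear time-invariant systems with integral quadratic constraint. arXiv:1902.10982.
- Scherer, C.W. and Veenman, J. (2018). Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions. *Systems Control Lett.*, 121.
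- Schwenkel, L., Köhler, J., Müller, M.A., and Allgöwer, F. (2022). Robust peak-to-peak gain analysis using integral quadratic constraints. arXiv:2211.09434.
- Schwenkel, L., Köhler, J., Müller, M.A., Scherer, C.W., and Allgöwer, F. (2025). Multi-objective robust controller synthesis with integral quadratic constraints in discrete-time. arXiv:2503.22429.
- Seiler, P., Moore, R., Meissen, C., Arcak, M., and Packard, A. (2019). Finite horizon robustness analysis of LTV systems using integral quadratic constraints. *Automatica*, 100.
- Venkatesh, S. and Dahleh, M.A. (1995). Does star norm capture $\ell_1$ norm? *Proc. American Control Conference*.
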